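# THE OPTIMAL EXPONENT OF SOCP RELAXATION BASED BRANCH-AND-BOUND FOR THE GENERALIZED TRUST-REGION SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Lu, Tian and Tang solve the generalized trust-region subproblem by branching along eigenvectors of the objective, with a second-order cone programming (SOCP) relaxation at each node. They bound the number of nodes by $O(\epsilon^{-n/2})$. This paper determines how far that exponent can be lowered with the same relaxation. For instances of unit scale, fixed dimension $n$ and a fixed number of constraints of rank at most $k$, the optimal exponent is $\frac12\min\{k,\lfloor n/2\rfloor\}$. The lower bound holds for every rule that branches along eigenvectors. An explicit algorithm attains it, up to a logarithmic factor when $n$ is odd and $k>n/2$. The original rule can need $\Omega(\epsilon^{-(n-2)/2})$ nodes for $n\ge4$. We also prove that every diagonal quadratically constrained quadratic program of fixed size on a box has a tree with $O(\epsilon^{-n/4-\eta})$ nodes for each $\eta>0$, although we give no efficient rule for finding it. The halving of the exponent fails without diagonalization, and also when the number of constraints is unbounded.

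## 1. Introduction

This paper studies how many nodes branch-and-bound needs on the generalized trust-region subproblem

$$
\begin{aligned}
\min\quad & x^TQx+q^Tx,\\
\text{s.t.}\quad & \|x-w_i\|\le d_i,\quad i=1,\dots,m,\\
& \|x-w_i\|\ge d_i,\quad i=m+1,\dots,m+p,\\
& Ax\le b,
\end{aligned}
\tag{GTRS}
$$

where $x\in\mathbb R^n$, $n\ge2$, $Q$ is symmetric and $A$ has $s$ rows. Put $N=m+p+s$. The *rank* of an instance is the dimension of the space spanned by the rows of $A$ and the differences $w_i-w_1$.

An instance is *normalized* if $\|Q\|\le1$ and its convex constraints imply $\|x\|\le1$. Whenever the convex constraints define a bounded set, this can be arranged by translation and scaling. No bound is placed on $q$, $w_i$, $d_i$, $A$ or $b$.

Several special cases need no branching. A single ball admits an exact SOCP relaxation [2]. Strengthened semidefinite programming (SDP) relaxations are exact for a ball with one linear constraint [15] and for two balls [4]. For a ball with several linear constraints, Jeyakumar and Li [11] showed that the standard SDP relaxation is exact if the multiplicity of the smallest eigenvalue exceeds the rank. Hsia and Sheu [9] weakened this condition.

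For the general case, Bienstock and Michalka [3] and Beck and Pan [1] enumerate active sets. With a fixed number of constraints, the method of [3] is polynomial in the input size and $\log(1/\epsilon)$. Our subject is the different approach of subdividing boxes, which goes back to Falk and Soland [8].

### 1.1. Counting nodes after simultaneous diagonalization

Zhou et al. [19] pass to an eigenbasis of $Q$, where all the quadratic forms of (GTRS) are diagonal. They show that an SOCP then gives the SDP bound, and that bisecting the most violated coordinate finishes within $O(\epsilon^{-n/2})$ nodes. Wang and Jiang [17] discuss the same strategy for other quadratically constrained quadratic programs (QCQPs) and widen the class that can be diagonalized.

When the constraints are convex and $Q$ has $r$ negative eigenvalues, it suffices to subdivide $r$ directions, which gives the exponent $r/2$; see Vavasis [16], Lu et al. [13] and Luo et al. [14]. These bounds count a full grid, and we know of no smaller general exponent for this type of method. Studies of the cluster problem [6, 12, 18] give finer estimates near a minimizer under local growth assumptions. We make no such assumptions.

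### 1.2. Contributions and the outline of the paper

For normalized instances of rank at most $k\ge1$, put

$$\kappa=\min\{k,\lfloor n/2\rfloor\}.$$

There are four contributions.

First, $\kappa+1$ constraints can force $\Omega(\epsilon^{-\kappa/2})$ nodes under every rule that branches along eigenvectors and uses the relaxation of [19]. Second, for $n\ge4$, the rule of [19] can need $\Omega(\epsilon^{-(n-2)/2})$ nodes with only $2n+3$ constraints. So the analysis in [19] is nearly sharp for that rule (see Section 2 for both results).

Third, another rule, combined with a rounding step, needs $O(\epsilon^{-\kappa/2})$ nodes for fixed $n$ and $N$, with an extra logarithm if $n$ is odd and $k>n/2$. This improves the exponent $r/2$ whenever $r>\kappa$, and it allows $p>0$ (see Section 3).

Fourth, trees with $O(\epsilon^{-n/4-\eta})$ nodes exist for all diagonal QCQPs of fixed size on a box. Without diagonalization, one ball and one halfspace can force the exponent $(n-1)/2$ (see Section 4). The longer proofs are in the Appendix.

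**Notation.** Throughout, $0<\epsilon\le1/2$, and $\|Q\|$ is the spectral norm. A box $B=[l,u]$ has edge lengths $h_j=u_j-l_j$, and the vector of these is its *shape*. A box is *dyadic* if it arises from the root box by repeated bisection. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $n$ and may change from line to line.

## 2. Lower bounds on the number of nodes

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$. Fix an orthonormal eigenbasis with coordinates $y$, and keep the names $q,w_i,A$ for the rotated data. The objective is $f(y)=\sum_j\lambda_jy_j^2+q^Ty$.

The relaxation of [19] has variables $t_j$ standing for $y_j^2$. In terms of the violations $e_j=t_j-y_j^2$, it takes the following form on a box $B$:

$$
\begin{aligned}
lb(B)=\min\quad & f(y)+\textstyle\sum_j\lambda_je_j,\\
\text{s.t.}\quad & \|y-w_i\|^2+\textstyle\sum_je_j\le d_i^2,\quad i\le m,\\
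& \|y-w_i\|^2+\textstyle\sum_je_j\ge d_i^2,\quad i>m,\\
& Ay\le b,\\
& 0\le e_j\le (y_j-l_j)(u_j-y_j),\quad j=1,\dots,n.
\end{aligned}
\tag{R}
$$

We set $lb(B)=+\infty$ if (R) is infeasible. The last line implies $y\in B$ and $e_j\le h_j^2/4$.

**Definition 2.1.** A point is *$\epsilon$-feasible* if it satisfies the linear constraints and violates each squared distance constraint by at most $\epsilon$. It is *$\epsilon$-optimal* if, in addition, its value exceeds the optimal value by at most $\epsilon$.

A *tree* starts from a box containing all points that satisfy the convex constraints. Each internal node is split in two by a hyperplane $y_j=\text{const}$. The tree is *$\epsilon$-complete* if $lb(B)\ge V-\epsilon$ at every leaf, where $V$ is the value of some $\epsilon$-feasible point or $+\infty$.

The algorithm of [19] stops with an $\epsilon$-complete tree. So does any variant with other branching variables, branching points, node orders or primal heuristics.

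**Proposition 1.** *Let $B=[l,u]\subset\mathbb R^\nu$ and $\gamma>0$.*

1. *If $0\le e_j\le(y_j-l_j)(u_j-y_j)$ for all $j$, then $(y,\,yy^T+\mathrm{Diag}(e))$ belongs to $\mathrm{conv}\{(x,xx^T):x\in B\}$.*
2. *Every $y\in B$ with $\sum_j(y_j-l_j)(u_j-y_j)<\gamma$ is within $\sqrt\gamma$ of a vertex of $B$. The set of these points has at most the volume of one ball of radius $\sqrt\gamma$.*

*Proof.* For part 1, take independent random variables in $[l_j,u_j]$ with means $y_j$ and variances $e_j$. Each can be supported on $\{l_j,y_j,u_j\}$. For part 2, each product is at least the squared distance from $y_j$ to the nearer endpoint. At each of the $2^\nu$ vertices, the box contains at most one orthant of the ball. ∎

By part 1, $lb(B)$ is unchanged if we add the SDP constraint, the McCormick inequalities, or any other inequality valid for the lifted box. Our lower bounds therefore cover those relaxations too. They do not cover cuts obtained by multiplying constraints of (GTRS), such as those of [4, 15].

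**Theorem 2.2.** *Let $1\le k\le n/2$, $\|Q\|\le1$ and $\theta=\min\{0,\lambda_{k+1}\}$. Suppose that*

$$\omega=\theta-\lambda_k>0,\qquad \omega'=\lambda_{n+1-k}-\theta>0.$$

*There is a normalized instance with matrix $Q$, one ball and $k$ linear constraints such that, for all $\epsilon\le\omega/6$, every $\epsilon$-complete tree has at least*

$$\left(\frac{\omega\omega'}{12\epsilon}\right)^{k/2}$$

*leaves. If $\theta<0$, the same holds for a normalized instance with $k+1$ balls and no other constraints.*

The gap assumptions hold for every $Q$ with simple eigenvalues when $k\le\min\{r,(n-1)/2\}$. For any $k\le n/2$, the matrix $\mathrm{Diag}(-I_k,I_{n-k})$ gives $(12\epsilon)^{-k/2}$ leaves. The smallest case shows the mechanism.

**Example 1.** Minimize $(y_2-y_1)(y_1+y_2+2)$ subject to $\|y\|\le1$ and $y_1\le y_2$. The whole diameter $y_1=y_2$ is optimal. Along it, the relaxation gains the violation $e_1$, so $y_1$ must be resolved to accuracy $O(\sqrt\epsilon)$. Two variables are spent to force one factor $\epsilon^{-1/2}$.

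We next turn to the rule of [19]. It starts from the bounding box of the convex constraints and bisects a coordinate with the largest $e_j$ in the computed solution of (R).

**Theorem 2.3.** *Let $n\ge4$. For every sufficiently small $\epsilon$, there is a normalized instance with one ball and $2n+2$ linear constraints on which this rule needs at least $c\,\epsilon^{-(n-2)/2}$ nodes to reach an $\epsilon$-complete tree. This holds for all choices of optimal solutions of (R) and all ways of breaking ties.*

## 3. A branch-and-bound algorithm with the optimal exponent

In this section we show that Theorem 2.2 gives the correct exponent. Consider a normalized instance of rank at most $k\ge1$.

Replacing $\|y\|^2$ by a variable $\tau$ turns the $N$ constraints into linear inequalities in $(y,\tau)$. They define a polyhedron $P\subset\mathbb R^{n+1}$. Call a set $I$ of constraints *independent* if their normals in $\mathbb R^{n+1}$ are linearly independent. Let $\Sigma_I\subset\mathbb R^n$ be the set where the original constraints in $I$ all hold with equality.

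**Lemma 3.1.** *Let $(y,e)$ be an optimal solution of (R). By linear algebra and at most $\kappa+1$ line searches, one can find either*

1. *a feasible point $\bar y$ with $f(\bar y)\le lb(B)+\sum_{j\le\kappa}(\lambda_{\kappa+1}-\lambda_j)e_j$, or*
2. *an independent set $I$ of $\kappa+1$ constraints with $\mathrm{dist}(y,\Sigma_I)^2\le(\kappa+2)\sum_je_j$.*

*If $k\le n/2$, the first outcome always occurs.*

The last assertion extends the null-direction argument behind the exactness conditions of [9, 11]. The new point is that, for larger rank, rounding can fail only near finitely many spheres and affine subspaces of dimension at most $n-\kappa-1$. The lemma also supplies upper bounds when $p>0$, a topic left for future work in [19].

**Algorithm 1.** Let $h$ be the largest power of two with $h\le\sqrt{\epsilon/\kappa}$.

1. **Initialization.** Set $V=+\infty$ and start with the single live box $[-1,1]^n$.
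2. **Node selection.** Remove any live box $B$. If there is none, return the incumbent, or report infeasibility if $V=+\infty$.
3. **Lower bound and upper bound.** Solve (R). If it has a solution $(y,e)$, apply Lemma 3.1. Update the incumbent and its value $V$ using $y$ if it is $\epsilon$-feasible, and using $\bar y$ if it is found. If $lb(B)\ge V-\epsilon$, go to step 2.
4. **Variable selection and branching.** If one of the first $\kappa$ edges is longer than $h$, bisect the longest of those $\kappa$ edges. Otherwise bisect the longest of all $n$ edges. Break ties by index, make both halves live, and go to step 2.

**Theorem 3.2.** *On a normalized instance of rank at most $k\ge1$, Algorithm 1 returns an $\epsilon$-optimal point or correctly reports infeasibility. Its number of nodes is at most*

$$
\begin{cases}
5\,(40/\sqrt\epsilon)^{k}, & k\le n/2,\\
C N^{\kappa+1}\epsilon^{-\kappa/2}, & k>n/2,\ n\text{ even},\\
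C N^{\kappa+1}\epsilon^{-\kappa/2}\log(1/\epsilon), & k>n/2,\ n\text{ odd}.
\end{cases}
$$

The first bound depends on neither $n$ nor $N$. Combining the theorem with Theorem 2.2 for $Q=\mathrm{Diag}(-I_\kappa,I_{n-\kappa})$ gives our main conclusion.

**Corollary 3.3.** *Fix $n\ge2$, $k\ge1$ and $N\ge\kappa+1$. Over normalized instances with at most $N$ constraints and rank at most $k$, the worst-case size of a smallest $\epsilon$-complete tree is $\Theta(\epsilon^{-\kappa/2})$ if $n$ is even or $k\le n/2$. Otherwise it is between $\Omega(\epsilon^{-\kappa/2})$ and $O(\epsilon^{-\kappa/2}\log(1/\epsilon))$.*

By Theorem 2.3, the original rule misses the exponent $\frac12\lfloor n/2\rfloor$ for every $n\ge5$.

## 4. Extensions and limits

### 4.1. General diagonal QCQPs

Lemma 3.1 uses the fact that all the quadratic constraints are spherical. The halving itself needs only diagonal Hessians. Consider

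$$
\min\ g_0(y)\quad\text{s.t.}\quad g_i(y)\le0,\quad i=1,\dots,N,
\tag{DQP}
$$

where $g_i(y)=\sum_jH_{ij}y_j^2+\ell_i(y)$, each $\ell_i$ is affine, and $|H_{ij}|\le1$. We assume that the constraints include $-1\le y_j\le1$.

The relaxation replaces $g_i(y)$ by $g_i(y)+\sum_jH_{ij}e_j$, with $e$ bounded as in (R). Definition 2.1 carries over, with the tolerance applying to the nonlinear constraints.

**Theorem 4.1.** *For all $n$, $N$ and $\eta>0$ there is a constant $C(n,N,\eta)$ such that, for every $\epsilon$, every instance of (DQP) has an $\epsilon$-complete bisection tree with at most $C(n,N,\eta)\,\epsilon^{-n/4-\eta}$ nodes.*

No convexity or constraint qualification is assumed. For even $n$, Theorem 2.2 shows that $n/4$ cannot be lowered. Theorem 4.1 is an existence result, since its tree is defined through auxiliary nonconvex problems.

### 4.2. The number of constraints must be bounded

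**Example 2.** Let $\epsilon\le1/48$, $\|Q\|\le1$ and $f(y)=\sum_j\lambda_jy_j^2+16y_1$. Impose $\|y\|\le1$. Also impose $\|y-w\|^2\ge3\epsilon$ for all $w$ in a finite $\sqrt\epsilon$-net of $\{y:\|y\|^2\le2,\ y_1\le1/2\}$.

Every $\epsilon$-feasible point has $y_1>1/2$ and hence $f>6$. On the other hand, a pair $(y,e)$ with $\|y\|\le1/4$, $e\ge0$ and $\sum_je_j=3\epsilon$ satisfies all the distance constraints of (R) and has value below $5$. So every such $y$ has $\sum_j(y_j-l_j)(u_j-y_j)<3\epsilon$ in its leaf of an $\epsilon$-complete tree. Proposition 1 gives at least $(48\epsilon)^{-n/2}$ leaves.

Thus the exponent $n/2$ of [19] is optimal among bounds that ignore the number and rank of the constraints.

### 4.3. Diagonalization is needed

**Example 3.** Let $a=(1,\dots,1)^T/\sqrt n$ and $\epsilon\le1/(4n)$. Minimize $2a^Tx-(a^Tx)^2$ subject to $\|x\|\le1$ and $a^Tx\ge0$. Branch on the original coordinates, and linearize the problem over the exact hull $\mathrm{conv}\{(x,xx^T):x\in B\}$.

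Every $\epsilon$-feasible point has nonnegative value. Let $x\in B$ satisfy $a^Tx=0$ and $\|x\|\le1/2$. If $\sum_j(x_j-l_j)(u_j-x_j)\ge2n\epsilon$, Proposition 1 gives a relaxed solution of value $-2\epsilon$, so $B$ cannot be a leaf. Hence this $(n-1)$-dimensional disc is covered by balls of radius $\sqrt{2n\epsilon}$ around vertices of leaves. At least $2^{-n}(8n\epsilon)^{-(n-1)/2}$ leaves are needed.

The instance has rank one, so $O(\epsilon^{-1/2})$ nodes suffice in the eigenbasis.

## 5. Conclusion

For normalized (GTRS) of fixed size, the best exponent attainable by eigenvector branching with the relaxation of [19] is $\frac12\min\{k,\lfloor n/2\rfloor\}$. For $n\ge5$, attaining it requires a change of branching rule. Simultaneous diagonalization was introduced to make each node cheaper, and our results show that it also lowers the worst-case number of nodes. We leave open the logarithm in odd dimension, the exact exponent of (DQP) for odd $n$, and an efficient rule attaining Theorem 4.1.

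## Appendix

### Proof of Theorem 2.2

For $j\le k$ put $j'=n+1-j$, $\alpha_j=\sqrt{\theta-\lambda_j}$ and $\beta_j=\sqrt{\lambda_{j'}-\theta}$. Define

$$\phi_j(y)=\beta_jy_{j'}-\alpha_jy_j,\qquad \psi_j(y)=\beta_jy_{j'}+\alpha_jy_j.$$

Then $\beta_j^2\ge\omega'$, $\alpha_j^2+\beta_j^2\le2$, and

$$
\sum_j\lambda_jy_j^2=\theta\|y\|^2+\sum_{j\le k}\phi_j\psi_j+\sum_{k<j\le n-k}(\lambda_j-\theta)y_j^2.
\tag{1}
$$

The last sum is nonnegative, and $|\psi_j|\le2$ whenever $\|y\|^2\le2$.

*First instance.* Minimize $f=\sum_j\lambda_jy_j^2+2\sum_{j\le k}\phi_j$ subject to $\|y\|\le1$ and $\phi_j\ge0$. By (1), every $\epsilon$-feasible point has $f\ge\theta(1+\epsilon)\ge\theta-\epsilon$.

*Second instance, for $\theta<0$.* Put $\phi_0=-\sum_{j=1}^k\phi_j$ and $T=4k/|\theta|$. Minimize $f=\sum_j\lambda_jy_j^2$ over the balls

$$\|y\|^2\le1+T\phi_i(y),\qquad i=0,\dots,k.$$

Let $M=\max_i(-\phi_i(y))$. Since the $\phi_i$ sum to zero, $M\ge0$ and $\sum_i|\phi_i|\le2kM$. In particular the instance is normalized. An $\epsilon$-feasible point has $\|y\|^2\le1+\epsilon-TM$, so (1) gives

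$$f\ge\theta(1+\epsilon-TM)-4kM\ge\theta-\epsilon.$$

In both instances, therefore, every leaf satisfies $lb(B)\ge\theta-2\epsilon$.

Put $\gamma=3\epsilon/\omega\le1/2$. For $\xi\in\mathbb R^k$ with $\|\xi\|^2\le\omega'/4$, set $y_j=\xi_j$ and $y_{j'}=\alpha_j\xi_j/\beta_j$, with all other coordinates zero. Then $\|y\|^2\le1/2\le1-\gamma$. If $\theta<0$, then $\theta=\lambda_{k+1}$, and $\omega'>0$ forces $k+1\le n-k$. In that case increase $y_{k+1}$ until $\|y\|^2=1-\gamma$.

In either case all $\phi_i(y)$ vanish and $f(y)=\theta(1-\gamma)$. The point $y$ is feasible, so it lies in a leaf $B$.

Suppose that $\sum_{j\le k}(\xi_j-l_j)(u_j-\xi_j)\ge\gamma$. Then (R) has a feasible solution $(y,e)$ with $e$ supported on the first $k$ coordinates and $\sum_je_j=\gamma$. Its value is at most

$$\theta(1-\gamma)+\lambda_k\gamma=\theta-3\epsilon,$$

a contradiction. By Proposition 1 in $\mathbb R^k$, each leaf accounts for a set of $\xi$ with at most the volume of a ball of radius $\sqrt\gamma$. Hence there are at least $(\omega'/(4\gamma))^{k/2}$ leaves. ∎

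### Proof of Theorem 2.3

We combine a variant of Example 1 with a knapsack constraint that no dyadic vertex meets with equality, an idea due to Jeroslow [10].

We describe the instance magnified by $\sqrt n$. Since $q=0$, this only multiplies the tolerance by $n$, and we call the new tolerance $\epsilon$ again. Assume $\epsilon\le1/64$, choose $\epsilon\ge\delta_2>\dots>\delta_{n-1}>0$, and consider

$$
\begin{aligned}
\min\quad & y_n^2-y_1^2-\sum_{j=2}^{n-1}\delta_jy_j^2,\\
\text{s.t.}\quad & \|y\|^2\le n,\quad y\in[0,1]^n,\quad y_1\le y_n,\quad \sum_{j=2}^{n-1}y_j\le\frac43.
\end{aligned}
$$

The eigenvalues are simple and the root is $[0,1]^n$. Put $\nu=n-2$ and

$$S=\Big\{(y_2,\dots,y_{n-1})\in[0,1]^\nu:\ \sum_{j=2}^{n-1}y_j=\frac43\Big\}.$$

This set has positive $(\nu-1)$-dimensional measure. The projection of a node onto the coordinates $2,\dots,n-1$ is called its *middle box*.

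*Step 1: the solutions of (R).* We always have $y_j^2+e_j\le1$, so the ball is redundant and (R) splits into two parts.

As long as $y_n$ has not been split, the part in $(y_1,y_n)$ has a unique solution. Both variables equal the midpoint of the first edge, $e_1=h_1^2/4$ and $e_n=0$. Hence $y_n$ is never selected.

In the other part, every optimal solution has $e_j=(y_j-l_j)(u_j-y_j)$, and $y_j^2+e_j$ is then strictly increasing in $y_j$. So if the middle box meets $S$, every optimal solution of this part lies on $S$, and $lb(B)\le-h_1^2/4$.

*Step 2: critical nodes.* Every $\epsilon$-feasible point has value at least $-4\epsilon/3$. A leaf whose middle box meets $S$ therefore has $h_1^2/4\le7\epsilon/3$, so $h_1<4\sqrt\epsilon$.

Let $h$ be the power of two in $[4\sqrt\epsilon,8\sqrt\epsilon)$, and fix one of the $1/h$ dyadic intervals $J$ of length $h$. Call a node *critical* if its first edge is $J$, it is split in $y_1$, and its middle box meets $S$. Take a point with $y_1$ interior to $J$ and middle coordinates in $S$, and follow it from the root to a leaf. The path contains a critical node. Hence the critical middle boxes cover $S$.

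Let $h_{\min}$ and $h_{\max}$ be the shortest and longest edges of a critical middle box. Such a box has three properties.

- We have $h_{\min}\ge h/2$. Indeed, an ancestor is split in $y_j$ only if its edges satisfy $h_j^2/4\ge e_j\ge e_1\ge h^2/4$.
- Some vertex $v$ has $|\sum_jv_j-4/3|\le\nu h/2$. Indeed, at the critical node $e_j\le h^2/4$, so each middle coordinate of the solution is within $h/2$ of an endpoint.
- We have $h_{\min}\le3\nu h/2$. Indeed, $\sum_jv_j$ is a multiple of $h_{\min}$, so its distance from $4/3$ is at least $h_{\min}/3$.

*Step 3: counting.* Fix a shape of middle box. After choosing all intervals except a shortest one, the first two properties leave at most $C$ choices for the last. So at most $Ch_{\min}/\prod_jh_j$ critical middle boxes have this shape. Each meets $S$ in measure at most $\sqrt\nu\prod_jh_j/h_{\max}$. By the third property, together they cover measure at most $Ch/h_{\max}$.

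At most $(i+2)^\nu$ shapes have $h_{\max}=2^ih$, and $\sum_i(i+2)^\nu2^{-i}$ converges. Thus, for some $i_0$ depending only on $n$, the boxes with $h_{\max}>2^{i_0}h$ cover at most half of $S$. Covering the rest takes at least $c\,h^{-(\nu-1)}$ critical nodes. Summing over $J$ gives $c\,h^{-\nu}$ nodes, as required. ∎

### Proof of Lemma 3.1

For $z=(x,\tau)\in\mathbb R^{n+1}$ define

$$\Delta(z)=\tau-\|x\|^2,\qquad F(z)=f(x)+\lambda_{\kappa+1}\Delta(z).$$

The function $F$ is concave along the subspace

$$E=\{(v,\zeta):v_j=0\text{ for }j>\kappa+1\},$$

which has dimension $\kappa+2$. The point $z_0=(y,\|y\|^2+\sum_je_j)$ lies in $P$, and

$$F(z_0)\le lb(B)+\sum_{j\le\kappa}(\lambda_{\kappa+1}-\lambda_j)e_j.$$

So the first outcome follows from any $z\in P$ with $\Delta(z)=0$ and $F(z)\le F(z_0)$.

*Suppose $k\le n/2$.* Then $\kappa=k$, and boundedness forces $m\ge1$. Choose a unit vector $v$, supported on the first $k+1$ coordinates and orthogonal to the rows of $A$ and to all $w_i-w_1$. Every constraint of $P$ is constant in the direction $(v,2w_1^Tv)\in E$.

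On the line through $z_0$ in this direction, $\Delta$ is a strictly concave quadratic with $\Delta(z_0)\ge0$. Thus $z_0$ lies between its zeros, and one of them has $F\le F(z_0)$.

*Suppose $k>n/2$.* Start with $z=z_0$ and $I=\emptyset$. While $\Delta(z)>0$ and $|I|\le\kappa$, perform the following step.

Choose a nonzero $(v,\zeta)\in E$ that is orthogonal to the normals in $I$ and satisfies $\zeta=2x^Tv$. These are at most $\kappa+1$ equations, so such a vector exists. Necessarily $v\ne0$, and we scale to $\|v\|=1$. Then

$$\Delta\big(z+\alpha(v,\zeta)\big)=\Delta(z)-\alpha^2.\tag{2}$$

The values of $\alpha$ that keep the point in $P\cap\{\Delta\ge0\}$ form a compact interval containing $0$. By concavity, we can move to an endpoint without increasing $F$. If $\Delta>0$ there, some constraint is active whose normal is not orthogonal to $(v,\zeta)$. Add it to $I$. The set $I$ remains independent and active.

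If the process ends with $\Delta=0$, we have the first outcome. Otherwise $|I|=\kappa+1$, and the final point $z$ lies in the affine subspace $\Phi\subset\mathbb R^{n+1}$ where $I$ is active. This subspace has dimension $n-\kappa\ge1$, so it has a nonzero direction $(v,\zeta)$.

If $v=0$, moving in that direction reaches $\Delta=0$ without changing $x$. If $\|v\|=1$, then along that direction $\Delta$ has the form $\Delta(z)+\beta\alpha-\alpha^2$, which has a root with $|\alpha|\le\sqrt{\Delta(z)}$. In both cases $\mathrm{dist}(x,\Sigma_I)\le\sqrt{\Delta(z)}$.

By (2), the step lengths satisfy $\sum_{i=1}^{\kappa+1}\alpha_i^2+\Delta(z)=\sum_je_j$. The Cauchy–Schwarz inequality now gives

$$\mathrm{dist}(y,\Sigma_I)\le\sum_i|\alpha_i|+\sqrt{\Delta(z)}\le\Big((\kappa+2)\sum_je_j\Big)^{1/2}.\qquad∎$$

### Proof of Theorem 3.2

A node with a feasible relaxation is not split in either of two situations.

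(a) Its first $\kappa$ edges are at most $h$, and Lemma 3.1 has the first outcome. Then $V\le lb(B)+\kappa h^2/2\le lb(B)+\epsilon$.

(b) All its edges are at most $2\sqrt{\epsilon/n}$. Then $\sum_je_j\le\epsilon$, so $y$ is $\epsilon$-feasible and $V\le f(y)\le lb(B)+\epsilon$.

By (b), the algorithm terminates. Since $V$ never increases, the final tree is $\epsilon$-complete, which proves correctness.

*The case $k\le n/2$.* By (a), a node is split only if the longest of its first $k$ edges has length $\rho\ge2h>\sqrt{\epsilon/k}$. Its projection to $\mathbb R^k$ lies in a dyadic cube of side $\rho$. This cube meets the unit ball, because solutions of (R) satisfy the convex constraints. Each such cube accounts for fewer than $2^k$ split nodes.

The unit ball of $\mathbb R^k$ has volume at most $(5/\sqrt k)^k$, and the cubes lie in the ball of radius $1+\rho\sqrt k$. So there are at most

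$$5^k\Big(1+\frac1{\rho\sqrt k}\Big)^k$$

of them. The scales with $\rho\sqrt k\le1$ contribute at most $2(10/\sqrt\epsilon)^k$ cubes in total. There are at most $2^k$ other scales, each with at most $10^k$ cubes. Hence at most $2(40/\sqrt\epsilon)^k$ nodes are split, which gives the first bound.

*The case $k>n/2$.* Put $\nu=n-\kappa-1$. We first claim that, for independent $I$ of size $\kappa+1$ and $0<\rho\le2$,

$$\Sigma_I\cap\{\|x\|\le2n+1\}\ \text{ is covered by } C\rho^{-\nu}\text{ sets of diameter at most }\rho.\tag{3}$$

If $I$ contains only linear constraints, then $\Sigma_I$ is an affine subspace of dimension $\nu$ and (3) is clear. Otherwise $\Sigma_I$ is empty, a point, or a sphere of some radius $R>0$ in an affine subspace of dimension $\nu+1$.

In the last case, use orthonormal coordinates in that subspace, centered at the center of the sphere. Divide the sphere into $2(\nu+1)$ pieces according to the index and sign of a coordinate of largest modulus. Let $x,x'$ lie in a piece with index $i$, and let $\pi$ delete coordinate $i$. Then

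$$|x_i+x_i'|\ge\frac{2R}{\sqrt{\nu+1}},\qquad |x_i^2-x_i'^2|\le2R\,\|\pi x-\pi x'\|.$$

Therefore $\|x-x'\|\le\sqrt{\nu+2}\,\|\pi x-\pi x'\|$. Covering the projections by grids proves (3), uniformly in $R$.

Fewer than $(2/h)^\kappa\le C\epsilon^{-\kappa/2}$ nodes are split by the first clause of step 4. Consider a node $B$ split by the second clause, with longest edge $\rho$. By (b), $\rho>2\sqrt{\epsilon/n}$. Its first $\kappa$ edges are at least $\min\{h,\rho/2\}$, and the others are at least $\rho/2$. Thus

$$\mathrm{vol}(B)\ge c\,\epsilon^{\kappa/2}\rho^{n-\kappa}.$$

By (a), Lemma 3.1 had the second outcome at $B$. So its solution $y$, which has norm at most $1$, is within $n\rho$ of some $\Sigma_I$. By (3), all such boxes with the same $\rho$ lie in a set of volume at most $CN^{\kappa+1}\rho^{\kappa+1}$.

Nodes at one depth have the same shape and disjoint interiors, and at most $n$ depths of this stage share a value of $\rho$. The number of these split nodes is therefore at most

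$$CN^{\kappa+1}\epsilon^{-\kappa/2}\rho^{\,2\kappa+1-n}.$$

Sum over the powers of two in $(2\sqrt{\epsilon/n},2]$. The exponent of $\rho$ is $1$ for even $n$ and $0$ for odd $n$, which gives the remaining bounds. ∎

### Proof of Theorem 4.1

Put $\delta=\epsilon/2$, and let $V$ be the least value of a $\delta$-feasible point. Replace $g_0$ by $g_0-V+\epsilon$. If there is no $\delta$-feasible point, take $V=+\infty$ and omit the index $0$ instead.

Set $\delta_i=0$ for the linear constraints and $\delta_i=\delta$ for all other indices, including $0$. Then

$$\text{no point } x \text{ satisfies } g_i(x)\le\delta_i \text{ for all } i.\tag{4}$$

Call a box *unresolved* if some $(y,e)$ satisfying the last line of (R) has $g_i(y)+\sum_jH_{ij}e_j\le0$ for all $i$. Every other box has $lb(B)\ge V-\epsilon$ for the original objective. Starting from $[-1,1]^n$, we bisect exactly the unresolved boxes.

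*Step 1: the branching rule.* For an unresolved box $B$ and such a pair $(y,e)$, consider the following problem, a perturbation in the spirit of Ekeland [7]:

$$
\begin{aligned}
\min_{x\in\mathbb R^n,\ \sigma\ge0}\quad & \sigma+\sum_j(x_j-y_j)^2/h_j^2,\\
\text{s.t.}\quad & g_i(x)+\sigma\sum_jH_{ij}e_j\le(1-\sigma)\delta_i\quad\text{for all }i.
\end{aligned}
$$

The point $(y,1)$ is feasible. So a minimizer $(\hat y,\sigma)$ exists, with $\sigma\le1$ and $|\hat y_j-y_j|\le h_j$. By (4), $\sigma>0$.

We use the Fritz John conditions with an abstract constraint set [5, Theorem 6.1.1]. They state that some nontrivial nonnegative combination of the gradients of the objective and the explicit active constraints lies in the negative of the normal cone of that set. Take the set to be the polyhedron defined by the constraints with $\delta_i=0$. Its normal cone is generated by the active normals.

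We obtain a multiplier $\chi\ge0$ for the objective and multipliers $\mu_i\ge0$ supported on active constraints, with $\chi+\sum_i\mu_i\delta_i>0$. Write $L=\sum_i\mu_ig_i$ and $H_j=\sum_i\mu_iH_{ij}$. Stationarity in $\sigma$ and $x_j$ reads

$$\chi+\sum_i\mu_i\delta_i=-\sum_jH_je_j,\qquad \partial_jL(\hat y)=-2\chi(\hat y_j-y_j)/h_j^2.$$

Hence some $H_j$ is nonzero. After rescaling the multipliers, and using $e_j\le h_j^2/4$, we have

$$\max_j|H_j|h_j^2=1,\qquad \sum_i\mu_i\delta_i\le n,\qquad |\partial_jL(\hat y)|\,h_j\le n.\tag{5}$$

Let $I$ be the support of $\mu$. We also record that

$$g_i(\hat y)=(1-\sigma)\delta_i-\sigma\sum_jH_{ij}e_j\quad(i\in I),\qquad |\hat y_j-x_j|\le2h_j\quad(x\in B).\tag{6}$$

Bisect a coordinate $j$ that attains the maximum in (5). Since $|H_j|\le n/\delta$, that edge has length at least $\sqrt{\delta/n}$. Consequently every depth $D$ in the tree satisfies

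$$2^D\le\big(4\sqrt{n/\delta}\big)^n.\tag{7}$$

*Step 2: a local count.* Fix an integer $T\ge2$. For $W\in\{T,T^2,\dots,T^n\}$ put $W_0=W/T$. Call a node *$W$-steady* if every coordinate bisected in the last $W$ steps leading to it was also bisected in the last $W_0$ steps.

We claim that any node $B_0$ has at most

$$C\,2^{n(N+2)}(W+1)^n\,4^{nW_0}\,2^{W/2}\tag{8}$$

$W$-steady descendants exactly $W$ levels below it.

Let $B$ be one of them, with center $o$ and edges $h_j$. Let $S$ be the set of coordinates bisected between $B_0$ and $B$. For $a\in S$, let $B_a$ be the last ancestor of $B$ at which coordinate $a$ was bisected, and let $L_a$ and $I_a$ be its data from Step 1. The $j$th edge of $B_a$ lies between $h_j$ and $2^{W_0}h_j$, and its $a$th edge equals $2h_a$.

In the coordinates $z_j=(x_j-o_j)/h_j$, write

$$L_a=\sum_j\omega_{aj}z_j^2+\sum_j\beta_{aj}z_j+\gamma_a.$$

By (5) and (6), $|L_a|\le2n$ at the point $\hat y$ of $B_a$. Expanding around that point and using $o\in B_a$ gives

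$$|\omega_{aj}|\le1,\qquad|\omega_{aa}|=\tfrac14,\qquad|\beta_{aj}|\le C,\qquad|\gamma_a|\le C.\tag{9}$$

Choose $\xi\in[-1,1]^S$ such that the numbers $\omega_j=\sum_{a\in S}\xi_a\omega_{aj}$ satisfy

$$|\omega_j|\ge\frac1{8n}\qquad(j\in S).\tag{10}$$

This is possible because $|\omega_{jj}|=1/4$, so a uniformly random $\xi$ violates each inequality with probability at most $1/(2n)$.

The *type* of $B$ consists of its shape, which determines $S$, the sets $I_a$ for $a\in S$, and the signs of $\omega_j$ for $j\in S$. There are at most $(W+1)^n2^{n(N+2)}$ types.

Let $B'$ be another such descendant of the same type, and let $z$ be the coordinates of its center. Then $z$ is an integer vector supported on $S$. For $a\in S$, let $\hat y'$ be the point that Step 1 assigns to $B'_a$.

The equations in (6) hold at $\hat y'$ for the same index set $I_a$, with the data $\sigma',e'$ of $B'_a$. Multiply them by the multipliers of $B_a$ and add. Since $e'_j\le4^{W_0}h_j^2$, (5) and (9) give

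$$|L_a(\hat y')|\le n+n4^{W_0}.$$

By (6), the scaled coordinates of $\hat y'$ differ from those of $z$ by at most $2^{W_0+1}$. Together with (9), this yields $|\sum_j\omega_{aj}z_j^2|\le C4^{W_0}(1+\|z\|)$. Combining these inequalities with the weights $\xi_a$, we get

$$\Big|\sum_{j\in S}\omega_jz_j^2\Big|\le C\,4^{W_0}(1+\|z\|).\tag{11}$$

The signs of the $\omega_j$ divide $S$ into two classes, possibly empty. One class $S'$ received at most $W/2$ of the $W$ bisections, and it can be chosen from the type alone. Group the descendants of this type by their intervals in the coordinates of $S'$. There are at most $2^{W/2}$ groups.

If $B$ and $B'$ belong to one group, then $z$ vanishes on $S'$, so no cancellation occurs in (11). By (10), $\|z\|^2\le C4^{W_0}(1+\|z\|)$, and hence $\|z\|\le C4^{W_0}$. Each group therefore has at most $C4^{nW_0}$ members. This proves (8).

*Step 3: the global count.* Take a node of depth at least $T^n$. The sets of coordinates bisected in its last $1,T,\dots,T^n$ steps form a chain of $n+1$ nonempty subsets of $\{1,\dots,n\}$. Two consecutive sets coincide, so the node is $T^i$-steady for some $1\le i\le n$.

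Put $\alpha=\frac12+2\eta/n$. Choose $T$, depending only on $n$, $N$ and $\eta$, so large that (8) is at most $2^{\alpha W}/n$ for all $W\ge T$. Let $M_D$ be the number of nodes at depth $D$. Then $M_D\le2^{T^n}$ for $D<T^n$, and

$$M_D\le\frac1n\sum_{i=1}^n2^{\alpha T^i}M_{D-T^i}\qquad(D\ge T^n).$$

By induction, $M_D\le2^{T^n}2^{\alpha D}$. Summing over the depths allowed by (7) gives at most

$$C(n,N,\eta)\,\epsilon^{-\alpha n/2}=C(n,N,\eta)\,\epsilon^{-n/4-\eta}$$

nodes. ∎
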